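# Extended L-ensembles on arbitrary ground sets: a characterisation of determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tremblay, Barthelmé, Usevich and Amblard proved that, on a finite set, the determinantal point processes (DPPs) with a real symmetric kernel are exactly the extended L-ensembles, whose likelihood is the determinant of a saddle-point matrix. We extend this equivalence to standard Borel spaces, to kernels that are merely measurable, and to processes with infinitely many points.

An extended L-ensemble is a DPP if and only if its correlation functions are finite. A finite DPP is an extended L-ensemble provided its counts have local exponential moments. No symmetry, boundedness or trace condition is needed, and counterexamples show that neither proviso can be deleted. A possibly infinite process is a DPP with a Hermitian, locally trace class kernel if and only if its tail is trivial and its conditional laws are Hermitian extended L-ensembles. We also prove a non-Hermitian counterpart.

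The main tool is a criterion, checked on one finite configuration at a time, for a function to consist of the minors of a single measurable kernel.

## Introduction

Determinantal point processes describe free fermions, eigenvalues of random matrices and uniform spanning trees, and they are a standard model of diversity in machine learning; see [10, 13, 16] for the probabilistic theory. A DPP is specified by its correlation functions, which are the minors $\det K_X$ of a kernel. Statistical inference and statistical mechanics both start from another object, the likelihood. One would therefore like to recognise a DPP from its likelihood alone.

Tremblay, Barthelmé, Usevich and Amblard [17, Theorems 2.9 and 2.10] solved this problem for real symmetric kernels on a finite set. Such DPPs are exactly the *extended L-ensembles*
$$\mathbf P(\mathcal X=X)\propto\det\begin{pmatrix}L_X&V_X\\ V_X^\top&0\end{pmatrix},$$
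where $L$ is symmetric and is positive semi-definite on the orthogonal complement of the columns of $V$. The border $V$ accounts for the eigenvalue $1$ of $K$.

Parts of this picture are known in other settings. On finite sets, the non-symmetric case is a matter of linear algebra, close to the conditional L-ensembles of Borodin and Rains [3]; see also [14]. In the continuum, Fredholm theory gives the likelihood when $K$ is trace class and $\mathbf I-K$ is invertible [4, 13], and the conclusion of [17] sketches the Hermitian case.

For a process with infinitely many points, the likelihood is replaced by the conditional laws in bounded windows. Georgii and Yoo [9] proved a Gibbs property for Hermitian kernels with $\|K\|<1$. Bufetov, Qiu and Shamov [6] proved that the conditional laws of every Hermitian DPP are determinantal. In the opposite direction, Shirai and Takahashi [15] and Yoo [18] showed that certain bounded positive operators $L$ on a countable set have a DPP as their only Gibbs measure. These last results need one global operator $L$ and exclude the eigenvalue $1$. We know of no general converse.

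We prove the following results, on any standard Borel space.

- For finite processes with local exponential moments, DPPs and extended L-ensembles coincide, with arbitrary measurable kernels on both sides. Each inclusion fails if no condition is imposed.
- A tail-trivial process with finite correlation functions is a DPP as soon as its conditional laws are extended L-ensembles. Their kernels may depend in any way on the window and on the outside configuration.
- In the Hermitian case, this characterises the whole classical family of DPPs, projection kernels included, with no moment assumption.

Our kernels need not define operators. Moreover, the kernels of a convergent sequence of DPPs need not converge, since a kernel is not determined by its minors. We therefore work with the minors themselves. We build on the theorem of Lin and Sturmfels [12] that the vectors of principal minors of $n\times n$ matrices form a closed set.

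### Structure of the paper

Section 1 collects background. Section 2 states the equivalence theorems, and Section 3 develops the tools from which they are deduced in the appendices. Section 4 applies them to log-gases, and Section 5 gives the two counterexamples.

## 1. Definitions and background

Matrices and kernels take values in a fixed field $\mathbb F$, either $\mathbb R$ or $\mathbb C$. We write $[n]=\{1,\dots,n\}$, and $M_S$ for a principal submatrix, with $\det M_\varnothing=1$.

### 1.1 Some determinant lemmas

For a finite set $I$, let $\mathcal Z_I$ be the set of vectors $(f(S))_{S\subseteq I}$ of the form
$$f(S)=c\det(r_i^S)_{i\in I},\qquad r_i^S=\begin{cases}b_i&i\in S,\\ a_i&i\notin S,\end{cases}$$
with $c\in\mathbb F$ and $a_i,b_i\in\mathbb F^I$. Put $\mathcal Z_n=\mathcal Z_{[n]}$. This set and its symmetries are studied in [3, 12].

**Lemma 1.1.**

(a) *A vector with $f(\varnothing)=1$ lies in $\mathcal Z_I$ if and only if $f(S)=\det M_S$ for some matrix $M$.*

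(b) *If $f\in\mathcal Z_I$ and $J\subseteq I$, then $S\mapsto f(S\triangle J)$ lies in $\mathcal Z_I$.*

(c) *If $f\in\mathcal Z_I$, $i\in I$ and $\alpha,\beta\in\mathbb F$, then $S\mapsto\alpha f(S)+\beta f(S\cup\{i\})$ lies in $\mathcal Z_{I\setminus\{i\}}$.*

*Proof.* For (a), take the $a_i$ as a basis. For (b), exchange $a_i$ and $b_i$ for $i\in J$. For (c), fix the $i$-th argument of the determinant at $\alpha a_i+\beta b_i$ and, if this vector is not zero, pass to the quotient by it. ∎

The *weight* of a walk $w=(i_0,\dots,i_m)$ is $M(w)=\prod_l M_{i_{l-1}i_l}$. The walk is *closed* if $i_0=i_m$. Principal minors are polynomials in the weights of closed walks. Every closed walk splits into cycles and loops, so [12, Corollary 8] reads as follows.

**Lemma 1.2** (Lin and Sturmfels). *If the principal minors of a family of $n\times n$ matrices are bounded, so is the weight of any fixed closed walk.*

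Now let $I$ be countable. A *weight system* is a function $\tau$ on closed walks that is the pointwise limit of the weights of some matrices $M^{(k)}$. For $i\ne j$, write $i\to j$ if $(i,j)$ is a step of a closed walk with $\tau\neq0$. A walk is *admissible* if all its steps are such arrows. Write $i\sim j$ if an admissible walk, possibly of length zero, leads from $i$ to $j$.

**Lemma 1.3.** *The relation $\sim$ is an equivalence, and every admissible walk $\pi$ has a return walk $\bar\pi$ with $\tau(\pi\bar\pi)\ne0$. Choose a root in each class and, for each $i$, an admissible walk $\pi_i$ from its root to $i$. Put*
$$M_{ij}=\frac{\tau(\pi_i\,(i,j)\,\bar\pi_j)}{\tau(\pi_j\bar\pi_j)}\quad\text{if }i\sim j,\qquad M_{ij}=0\quad\text{otherwise}.$$
*Then $M$ does not depend on the return walks, and $M(w)=\tau(w)$ for every closed walk $w$.*

*Proof.* Each arrow has a return walk by definition. Concatenating these in reverse order gives $\bar\pi$, and $\tau(\pi\bar\pi)$ is a product of non-zero numbers. Deleting the loops of $\bar\pi$ leaves an admissible walk, so $\sim$ is symmetric.

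Let $g_i^{(k)}=M^{(k)}(\pi_i)$, which is non-zero for large $k$. For $i\sim j$ we have $M_{ij}=\lim_k g_i^{(k)}M^{(k)}_{ij}/g_j^{(k)}$. The factors $g$ cancel along a closed walk within one class. A closed walk that meets two classes has $M(w)=\tau(w)=0$. ∎

**Corollary 1.4** (over $\mathbb C$, [12, Corollary 11]). *The set $\mathcal Z_n$ is closed.*

*Proof.* Let $f_k\in\mathcal Z_n$ converge to $f\neq0$. By Lemma 1.1(b) and scaling, we may assume $f_k(\varnothing)=f(\varnothing)=1$. Then $f_k$ lists the principal minors of a matrix. By Lemma 1.2, the weights of all closed walks converge along a subsequence, and Lemma 1.3 gives a matrix with minors $f$. ∎

### 1.2 Determinantal processes

Let $\Omega$ be a standard Borel space with a non-zero $\sigma$-finite measure $\mu$, which may have atoms. Fix Borel sets $\Omega_1\subseteq\Omega_2\subseteq\cdots$ with union $\Omega$, called *windows*. A point process $\mathcal X$ is a random subset of $\Omega$ with finitely many points in each window. It is *finite* if $|\mathcal X|<\infty$ almost surely.

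A *set function* is a sequence of measurable symmetric functions on $\Omega^n$, $n\ge0$, that vanish on tuples with a repeated entry. Identities between set functions are meant almost everywhere. We write
$$\int f(X)\,dX=\sum_{n\ge0}\frac1{n!}\int_{\Omega^n}f\,d\mu^n,\qquad T_gf(X)=\int f(X,Y)\prod_{y\in Y}g(y)\,dY .$$
For constants $s,t$, the binomial theorem gives $T_sT_tf=T_{s+t}f$ whenever $T_{|s|+|t|}|f|<\infty$.

The *likelihood* (or Janossy density) $j$ of a finite process and the *correlation function* $\rho$ of a process are defined, when they exist, by
$$\mathbf E F(\mathcal X)=\int Fj\,dX,\qquad \mathbf E\sum_{X\subseteq\mathcal X\text{ finite}}F(X)=\int F\rho\,dX\qquad(F\ge0).$$
We allow $\rho$ to take the value $+\infty$. If $j$ exists, then
$$\rho=T_1j,\qquad \int_{|X|=n}T_sj\,dX=\mathbf E\Big[\tbinom{|\mathcal X|}{n}s^{|\mathcal X|-n}\Big]\quad(s>0),\tag{1.1}$$
and the likelihood of $\mathcal X\cap B$ is the restriction of $T_{1_{\Omega\setminus B}}j$ to $B$.

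Replacing $\mu$ by $w\mu$, with $w>0$, divides $j$ and $\rho$ by $\prod_{x\in X} w(x)$. In all the determinants below, this is absorbed by dividing the row and column of $x$ by $\sqrt{w(x)}$. In the proofs we therefore take $\mu$ to be a probability measure.

#### 1.2.1 DPPs

**Definition 1.5.** A point process is a *DPP* if $\rho(X)=\det K_X$ for some measurable $K:\Omega^2\to\mathbb F$. A point process is *tame* if $\Omega$ is covered by countably many Borel sets $C$ such that $\mathbf E e^{\varepsilon|\mathcal X\cap C|}<\infty$ for some $\varepsilon=\varepsilon(C)>0$.

Tameness is the usual sufficient condition for the correlation functions to determine the law. It is automatic in the customary settings.

**Lemma 1.6.** *A DPP is tame if $\Omega$ is covered by countably many sets $C$ with $K\in L^2(C\times C)$.*

*Proof.* We may assume that $K(x,x)$ is integrable on $C$. Expanding determinants into cycles gives, as formal power series,
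$$\sum_n z^n\,\mathbf E\tbinom{|\mathcal X\cap C|}{n}=\exp\Big(z\int_CK(x,x)\,d\mu-\sum_{m\ge2}\frac{(-z)^m}{m}\operatorname{Tr}K_C^m\Big).$$
Since $|\operatorname{Tr}K_C^m|\le\|K_C\|_2^m$, the radius of convergence is positive. ∎

The lemma covers countable ground sets and locally bounded kernels. It also covers Hermitian kernels, for which $\rho\ge0$ gives $|K(x,y)|^2\le K(x,x)K(y,y)$.

#### 1.2.2 Conditional laws

Let $\mathcal F_k$ be the $\sigma$-field generated by $\mathcal X\setminus\Omega_k$, and let $\mathcal T=\bigcap_k\mathcal F_k$ be the *tail*. The *conditional laws* of $\mathcal X$ are the laws of $\mathcal X\cap\Omega_k$ given $\mathcal F_k$. Its *tail components* are the laws $\mathbf P^\omega=\mathbf P(\,\cdot\mid\mathcal T)(\omega)$. The next lemma is standard in the theory of Gibbs measures.

**Lemma 1.7.**

(a) *Almost every tail component has trivial tail and the same conditional laws as $\mathcal X$.*

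(b) *Suppose that the tail is trivial and that the conditional laws have likelihoods. For a window $B$, let $j_B^k$ be the likelihood of $\mathcal X\cap B$ given $\mathcal F_k$, for large $k$. Then $\mathcal X\cap B$ has a likelihood $j_B$, and almost surely $j_B^k\to j_B$ almost everywhere and in $L^1$.*

*Proof.* (a) Let $\gamma_k$ be a regular version of $\mathbf P(\,\cdot\mid\mathcal F_k)$. For $F\in\mathcal F_k$ we have $\mathbf E[1_A1_F\mid\mathcal T]=\mathbf E[\gamma_k(A)1_F\mid\mathcal T]$. Letting $A$ and $F$ range over countable generating algebras shows that $\gamma_k$ also serves for almost every $\mathbf P^\omega$.

By reverse martingale convergence, $\mathbf P^\omega(A\mid\mathcal T)=\lim_k\gamma_k(A)$. This limit is a fixed $\mathcal T$-measurable variable, so it is constant under almost every $\mathbf P^\omega$. Hence the tail of $\mathbf P^\omega$ is trivial.

(b) Let $B=\Omega_l$, and take a jointly measurable version of $j_B^l$. Then $j_B^k(X)=\mathbf E[j^l_B(X)\mid\mathcal F_k]$ and $j_B(X)=\mathbf E j^l_B(X)$. Apply reverse martingale convergence, Fubini's theorem and Scheffé's lemma. ∎

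#### 1.2.3 Hermitian DPPs

A *Gram kernel* has the form $\sum_r\phi_r(x)\overline{\phi_r(y)}$, with $\phi:\Omega\to\ell^2$ measurable. A *Hermitian DPP* is a DPP whose kernel is a Gram kernel, has finite trace on each window, and satisfies $0\preceq K\preceq\mathbf I$ as an operator. This is the classical family: every locally trace class operator with $0\preceq K\preceq \mathbf I$ defines such a process [13, 16]. We use two known facts.

**Lemma 1.8** (Mixture representation [10]). *A Hermitian DPP is finite if and only if $K$ is trace class. In that case write $K=\sum_r\kappa_ru_ru_r^*$, with orthonormal $u_r$. The likelihood is the average of $1_{|X|=|Y|}\,|\det(u_r(x))_{x\in X,r\in Y}|^2$ over a random set $Y$ containing each $r$ independently with probability $\kappa_r$.*

**Lemma 1.9** ([6, Theorem 1.7 and Lemma 1.11]). *A Hermitian DPP has trivial tail, and its conditional laws are almost surely Hermitian DPPs.*

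The setting of [6] is a locally compact space, to which we reduce by embedding each $\Omega_k\setminus\Omega_{k-1}$ in its own compact interval. Tail triviality was also proved by Osada and Osada and by Lyons; see the discussion in [6].

## 2. Extended L-ensembles: arbitrary kernels and ground sets

### 2.1 Finite processes

**Definition 2.1.** A *saddle-point function* is a set function of the form
$$f(X)=c\,\det\begin{pmatrix}L_X&V_X\\ W_X^\top&0\end{pmatrix},$$
where $c\in\mathbb F$, $p\ge0$, and $L:\Omega^2\to\mathbb F$ and $V,W:\Omega\to\mathbb F^p$ are measurable. Here $V_X$ is the matrix with rows $V(x)$, $x\in X$.

An *extended L-ensemble* is a finite point process whose likelihood is a saddle-point function. It is *Hermitian* if one can take $W=\overline V$ and $L$ a Gram kernel.

The case $p=0$ gives ordinary L-ensembles. On a finite set and over $\mathbb R$, the Hermitian class is the one defined in [17], by Lemma 2.6 of that paper.

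**Theorem 2.2.** *An extended L-ensemble is a DPP if and only if its correlation function is finite almost everywhere.*

*Proof.* See Appendix A. ∎

In the other direction, we need nothing beyond the condition that makes the kernel determine the law.

**Theorem 2.3.** *Every finite tame DPP is an extended L-ensemble.*

*Proof.* See Appendix A. ∎

A tame process with a likelihood has a finite correlation function. Hence the two classes coincide among finite tame processes, and among all finite processes if $\Omega$ is countable. Both theorems preserve the field, so real kernels correspond to real triples $(L,V,W)$.

**Example.** On a finite set with counting measure, the correspondence is explicit. Put $A=\mathbf I-K$, and let the columns of $V$ and $U$ be orthonormal bases of $\ker A$ and $\ker A^*$. With $\dagger$ denoting the Moore–Penrose inverse,
$$\begin{pmatrix}A&U\\V^*&0\end{pmatrix}^{-1}=\begin{pmatrix}A^\dagger&V\\U^*&0\end{pmatrix}.$$
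Take $L=A^\dagger-\mathbf I$ and $W=\overline U$. By Jacobi's formula for complementary minors, $\mathbf P(\mathcal X\subseteq S)=\det A_{\Omega\setminus S}$ is proportional to the sum of the saddle-point determinants over $X\subseteq S$. Möbius inversion then identifies the likelihood.

### 2.2 Processes with infinitely many points

**Definition 2.4.** A point process is a *local extended L-ensemble* if, for each $k$, its conditional law in $\Omega_k$ is almost surely an extended L-ensemble. It is *Hermitian* if these laws are.

No relation is required between the triples $(L,V,W)$ attached to different windows or different outside configurations.

**Theorem 2.5.** *Let $\mathbb F=\mathbb C$. A point process is a Hermitian DPP if and only if it is a Hermitian local extended L-ensemble with trivial tail.*

*Proof.* See Appendix B. ∎

When $\Omega=\Omega_1$ is finite, this is the complex form of the theorem of [17]. In general, the "only if" part follows quickly from [6], and the new part is the converse. The tail condition cannot be omitted, as a mixture of two sine processes with different densities shows.

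**Theorem 2.6.**

(a) *If $\mathcal X$ is a local extended L-ensemble whose correlation function is finite almost everywhere, then almost every tail component of $\mathcal X$ is a DPP.*

(b) *Conversely, let $\mathcal X$ be tame, with conditional laws that have likelihoods. If $\mathcal X$ is a DPP, or if almost every tail component is a DPP, then $\mathcal X$ is a local extended L-ensemble.*

*Proof.* See Appendix A. ∎

## 3. Extended L-ensembles: a pointwise criterion, limits, marginals

### 3.1 From finite configurations to a single kernel

For a tuple $x$, let $x_S$ be the sub-tuple indexed by $S$.

**Theorem 3.1.** *An $\mathbb F$-valued set function $f$ is a saddle-point function if and only if*
$$(f(x_S))_{S\subseteq[n]}\in\mathcal Z_n\quad\text{for every }n\text{ and almost every }x\in\Omega^n.\tag{3.1}$$
*If moreover $f(\varnothing)=1$, then $f(X)=\det M_X$ for a measurable kernel $M$. This kernel can be taken Hermitian if the vectors in (3.1) are the principal minors of Hermitian matrices.*

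The difficulty is that the matrices attached to different tuples need not fit together. We pass through exchangeable arrays, as in the theory of graph limits [7], and then remove the auxiliary randomness.

*Proof.* Necessity follows from Lemma 1.1(a) and (c). For sufficiency, identify $\Omega$ with a Borel subset of $(0,1]$. In Steps 1 to 4 we assume $f(\varnothing)=1$.

*Step 1: an exchangeable weight system.* Let $(x_i)_{i\in\mathbb Z}$ be independent with law $\mu$, and let $I_N=\{-N,\dots,N\}$. The map from a matrix to its principal minors is continuous on a $\sigma$-compact space, so it has a Borel right inverse on its image. Relabel $I_N$ by an independent uniform permutation, apply this inverse to $(f(x_S))_{S\subseteq I_N}$, and undo the relabelling.

This gives a matrix $M^{(N)}$ with principal minors $f(x_S)$, such that the law of $(x,M^{(N)})$ is invariant under permutations of $I_N$. Extend it by zero outside $I_N$.

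By Lemma 1.2, $\sup_N|M^{(N)}(w)|<\infty$ almost surely for each closed walk $w$. The triples
$$\big(x,\ (f(x_S))_S,\ (M^{(N)}(w))_w\big)$$
are therefore tight in the product topology, and the law of the first two components does not depend on $N$. Let $(x,(f(x_S))_S,\tau)$ be a subsequential limit in law. It is invariant under finite permutations of $\mathbb Z$.

Being a weight system is a closed condition, and so is each polynomial identity expressing a minor through weights. Hence, almost surely, $\tau$ is a weight system, and any matrix with weights $\tau$ has principal minors $f(x_S)$.

*Step 2: an exchangeable matrix.* Call the integers $l\le0$ *anchors*. By de Finetti's theorem, an exchangeable sequence of indicators that is not identically zero almost surely takes the value $1$ on any given infinite set of indices. Apply this to $(1_{l\sim i})_{l\ne i}$ and to $(1_{i\to l\to j})_{l\neq i,j}$, for all $i,j$. Almost surely, two things follow:

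- every class with more than one element contains an anchor;
- each interior vertex of an admissible walk can be replaced by an anchor, keeping the walk admissible.

Root each class with more than one element at its largest anchor. For a root $i$, let $\pi_i$ have length zero. For any other $i$, let $\pi_i$ be the admissible walk from its root whose interior comes first in a fixed enumeration of the finite sequences of anchors.

These choices are measurable and commute with permutations of the positive integers. Lemma 1.3 therefore gives a matrix $M$ with principal minors $f(x_S)$ such that $(x_i,M_{ij})_{i,j\ge1}$ is jointly exchangeable.

*Step 3: a kernel with auxiliary variables.* The Aldous–Hoover theorem [11, Theorem 7.22] represents such an array in law as
$$x_i=h(u,u_i),\qquad M_{ij}=F(u,u_i,u_j,u_{\{i,j\}})\quad(i\ne j),$$
with measurable $h,F$ and independent uniform variables. By the law of large numbers, $h(u,u_i)$ has law $\mu$ for almost every fixed $u$. Fix such a value of $u$ for which the identities between minors also hold almost surely.

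Disintegrating over $x_i$, we may realise $u_i$ as a function of $x_i$ and an independent standard Gaussian $v_{ii}$. Likewise, $u_{\{i,j\}}$ is a function of an independent standard Gaussian $v_{ij}=v_{ji}$. We obtain a measurable $G$ with the following property. For almost every $x\in\Omega^n$ and Lebesgue-almost every $(v_{ij})_{i\le j}$, the matrix with diagonal entries $f(x_i)$ and off-diagonal entries $G(x_i,x_j,v_{ii},v_{jj},v_{ij})$ has determinant $f(x)$.

*Step 4: removing the auxiliary variables.* Let $\beta$ be a Brownian sheet on $[0,1]^2$, and put $v(x,y)=\beta(\min(x,y),\max(x,y))$. The indicators of distinct rectangles $[0,s]\times[0,t]$, with $s,t>0$, are linearly independent. So for distinct $x_1,\dots,x_n$, the Gaussian vector $(v(x_i,x_j))_{i\le j}$ has a density.

By Fubini's theorem, for almost every sample of $\beta$, the kernel
$$M(x,x)=f(x),\qquad M(x,y)=G\big(x,y,v(x,x),v(y,y),v(x,y)\big)\quad(x\ne y)$$
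satisfies $\det M_X=f(X)$ for almost every tuple with distinct entries. On the other tuples both sides vanish.

In the Hermitian case, choose $M^{(N)}$ Hermitian. Then $|M_{ij}^{(N)}|^2=f(x_i)f(x_j)-f(x_i,x_j)$ for distinct $i,j\in I_N$. We can thus pass to the limit in the entries and omit Step 2. Steps 3 and 4 preserve the identity $M_{ij}=\overline{M_{ji}}$ outside a symmetric null set, on which we set the kernel to zero.

*Step 5: the border.* Now let $f$ be any non-zero set function satisfying (3.1). By Fubini's theorem, there are $q\ge0$ and $a\in\Omega^q$ such that $f(a)\ne0$ and (3.1) holds at $(x,a)$ for almost every tuple $x$. Add $q$ atoms, labelled by $[q]$, to $\Omega$, and define
$$f'(X,J)=f(X,a_{[q]\setminus J})/f(a),\qquad J\subseteq[q].$$
By Lemma 1.1(a) and (b), the vector that $f'$ attaches to $(x,[q])$ consists of principal minors. Omitting or repeating a label amounts to deleting or duplicating a row and column, so $f'$ satisfies (3.1).

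Steps 1 to 4 give $f(X)=f(a)\det M_{X\cup[q]}$. Operations on the last $q$ rows and columns bring the constant block $M_{[q]}$ to the form $\operatorname{diag}(\mathbf I_r,0)$. Taking the Schur complement of $\mathbf I_r$ leaves a saddle-point determinant with $p=q-r$. ∎

### 3.2 Limits

**Corollary 3.2.** *A finite almost everywhere limit of saddle-point functions is a saddle-point function. In particular, the class of extended L-ensembles is closed in total variation.*

*Proof.* Combine Theorem 3.1 with Corollary 1.4. Convergence in total variation gives almost everywhere convergence of the likelihoods along a subsequence. ∎

Section 4 of [17] finds extended L-ensembles as limits along particular matrix pencils. The corollary shows that no limit in total variation can produce anything else.

### 3.3 Marginals

The next result replaces the resolvent formulas of Fredholm theory.

**Proposition 3.3.** *Let $f$ be a saddle-point function, $g$ a real measurable function and $B\subseteq\Omega$ a Borel set. If $T_{|g|}|f|$ is finite at almost every tuple of points of $B$, then $T_gf$ is a saddle-point function on $B$.*

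*Proof.* Let $y_1,y_2,\dots$ be independent with law $\mu$. For $x\in B^n$ and $R\subseteq[n]$, put
$$f_N(R)=\sum_{S\subseteq[N]}f(x_R,y_S)\prod_{i\in S}\frac{g(y_i)}N .$$
Applying Lemma 1.1(c) $N$ times shows that, for almost every $x$, we have $f_N\in\mathcal Z_n$ almost surely.

The terms with $|S|=m$ add up to $\binom NmN^{-m}$ times a U-statistic with an integrable kernel. By the law of large numbers for U-statistics, their sum converges in $L^1$ to the $m$-th term of $T_gf(x_R)$. Its $L^1$ norm is at most the $m$-th term of the convergent series $T_{|g|}|f|(x_R)$.

Hence $f_N(R)\to T_gf(x_R)$ in $L^1$. Since $\mathcal Z_n$ is closed, $T_gf$ satisfies (3.1) on $B$. ∎

**Corollary 3.4.** *The restriction of an extended L-ensemble to a Borel set $B$ is an extended L-ensemble.*

*Proof.* Take $g=1_{\Omega\setminus B}$. On $B$, the function $T_gj$ is a probability density, so it is finite almost everywhere. ∎

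## 4. Application: Gibbs states of log-gases

Bufetov [5] showed that the conditional laws of the sine process, and of other DPPs with integrable kernels, are orthogonal polynomial ensembles. Conditional laws of this form turn out to force determinantal structure.

**Corollary 4.1.** *Let $\mathcal X$ be a point process on a Borel subset of $\mathbb C$ whose conditional laws have likelihoods proportional to*
$$1_{|X|=p}\prod_{i<l}|x_i-x_l|^2\prod_iw(x_i).$$
*Here $p$ and $w\ge0$ may depend arbitrarily on the window and on the outside configuration. Then almost every tail component of $\mathcal X$ is a Hermitian DPP.*

*Proof.* These laws are Hermitian extended L-ensembles, with $L=0$ and $V(x)=\sqrt{w(x)}\,(1,x,\dots,x^{p-1})$. Apply Lemma 1.7(a) and Theorem 2.5. ∎

Thus every tail-trivial canonical Gibbs state of a log-gas at inverse temperature $2$ is determinantal, on the line or in the plane. Neither stationarity nor an energy bound is needed.

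Theorem 2.6(a) applies in the same way to biorthogonal conditional likelihoods $1_{|X|=p}\det V_X\det W_X$, provided the correlation function is finite.

## 5. Two counterexamples

We now show that the conditions in Theorems 2.2 and 2.3 cannot be deleted. Both constructions use an identity familiar from determinantal descriptions of Markov chains [2]. If $U$ is a strictly upper triangular $n\times n$ matrix, then
$$\det(t\mathbf 1\mathbf 1^\top-U)=t\,U_{12}U_{23}\cdots U_{n-1,n}.\tag{5.1}$$
To see this, subtract the last row from the others and expand along the first column.

### 5.1 An L-ensemble that is not a DPP

**Proposition 5.1.** *There is an ordinary L-ensemble, with a real kernel, whose one-point correlation function is infinite almost everywhere.*

The idea is to insert, at every scale, rare clusters that add little to the normalising constant but much to the expected number of points.

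*Proof.* For a square matrix $G$, write $\det(G_S+t\mathbf 1\mathbf 1^\top)=d_G(S)+t\,h_G(S)$. Let $D(G)$ and $H(G)$ be the sums of $d_G$ and $h_G$ over all $S$. For any square matrix $M$ and any $S=\bigcup_i\{i\}\times S_i$,
$$\det(\mathbf I\otimes G+M\otimes\mathbf 1\mathbf 1^\top)_S=\sum_T\det M_T\prod_{i\in T}h_G(S_i)\prod_{i\notin T}d_G(S_i).\tag{5.2}$$
When the $G_{S_i}$ are invertible, this follows from $\det(\mathbf I+AB)=\det(\mathbf I+BA)$ and $h_G(S_i)/d_G(S_i)=\mathbf 1^\top G_{S_i}^{-1}\mathbf 1$. It extends to all $G$ by continuity.

*One scale.* Fix $n\ge2$ and $q>0$. Let $A$ be the $n\times n$ matrix with $A_{il}=-\eta^{l-i}$ for $i<l$, with $A_{n1}=\theta$, and with zeros elsewhere. For $S\ne\varnothing$, we have $d_A(S)=\theta\eta^{n-1}$ if $1,n\in S$, and $d_A(S)=0$ otherwise. At $\theta=0$, (5.1) gives $h_A(S)=\eta^{\max S-\min S}$.

Choose $\eta>0$ so small that $H(A)<ne^q$ at $\theta=0$. Then put $\theta=q/(m2^{n-2}\eta^{n-1})$, with the integer $m$ so large that $h_A\ge0$ and $H(A)\le ne^q$ still hold. Note that $D(A)=1+q/m$.

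Let $G=\mathbf I_m\otimes A$, of size $s=mn$. Formula (5.2), applied to $A$ and $M=t\mathbf 1\mathbf 1^\top$, gives $d_G,h_G\ge0$, together with $D(G)=D(A)^m$ and $H(G)=mH(A)D(A)^{m-1}$. Therefore
$$D(G)\le e^q,\qquad H(G)\le se^{2q},\qquad \sum_{S\ni a}d_G(S)\ge\frac{q}{2m}=\frac{qn}{2s}\quad\text{for every index }a.\tag{5.3}$$

*All scales.* Put $N_0=1$. Let $G_k$, of size $s_k$, be the matrix just constructed with $n=4^k$ and $q=2^{-k}/N_{k-1}$, and put $N_k=N_{k-1}s_k$. Give $\Omega=\prod_k[s_k]$ the uniform product measure. Set $L(x,x)=0$, and $L(x,y)=N_kG_k(x_k,y_k)$ when $x$ and $y$ first differ at coordinate $k$.

The first $k$ coordinates cut $\Omega$ into $N_k$ cells. Define matrices indexed by these cells by $M_0=0$ and
$$M_k=\mathbf I\otimes G_k+s_k^{-1}M_{k-1}\otimes\mathbf 1\mathbf 1^\top .$$
Their diagonals vanish. By (5.2) and (5.3), their principal minors are non-negative and $D(M_k)\le e^{2\cdot2^{-k}}D(M_{k-1})$.

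If the points of $X$ lie in distinct cells, forming a set $S$, then $\det L_X=N_k^{|S|}\det(M_k)_S$. Every finite $X$ is separated at some level. Hence $\det L_X\ge0$ and, by monotone convergence,
$$Z=\int\det L_X\,dX=\lim_kD(M_k)\le e^2 .$$
So $L$ defines an L-ensemble. Finally, keep in $\rho=T_1j$ only the configurations that are separated at level $k$ and lie in the level-$(k-1)$ cell of $x$. By (5.3),
$$Z\rho(x)\ge N_k\sum_{S\ni x_k}d_{G_k}(S)\ge2^{k-1}\quad\text{for every }k.\qquad∎$$

### 5.2 DPPs that are not extended L-ensembles

Without tameness, being determinantal says almost nothing about the likelihood. The construction is modelled on Boas's observation that a sequence growing fast enough is a moment sequence [1].

**Proposition 5.2.** *On $\Omega=\{0,1\}^{\mathbb N}$ with the uniform measure, finite DPPs are dense in total variation among all finite processes with a likelihood. In particular, some finite DPPs are not extended L-ensembles.*

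*Proof.* A *level-$k$ law* draws occupation numbers $N_c$ for the $2^k$ cells of level $k$ from a finitely supported distribution. It then places the points independently and uniformly in their cells. These laws are dense, and a level-$k$ law is also a level-$(k+1)$ law. For a set $S$ of cells, put $N^S=\prod_{c\in S}N_c$, and write $P(N^S)$ for its integral under $P$.

*A correction step.* Let $\mathcal D\ni\varnothing$ be a family of sets of level-$k$ cells, closed under taking subsets. Let $P$ be a level-$k$ law that charges the occupation vector $1_S$ for each $S\in\mathcal D$. Let target moments $m(S)$ satisfy $m(S)=P(N^S)$ on $\mathcal D$ and $m(S)>P(N^S)$ elsewhere. For an integer $t$, consider
$$P_t=P+\sum_{S\notin\mathcal D}\big(t^{-1}\delta_{1_S}+\alpha_St^{-|S|}\delta_{t1_S}\big)+\sum_{S\in\mathcal D}\beta_S\delta_{1_S}.$$
The equations $P_t(N^S)=m(S)$ form a triangular system in $(\alpha,\beta)$ with unit diagonal. Solving from the largest sets downwards gives $\alpha_S=m(S)-P(N^S)+O(1/t)$ and $\beta_S=O(1/t)$. For large $t$, therefore, $P_t$ is a level-$k$ law that charges every $1_S$, has moments $m$, and satisfies
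$$|P_t-P|(N^S)=O(1/t)\qquad(S\in\mathcal D).$$

*The kernel.* Order $\Omega$ lexicographically. Put $K(x,y)=\lambda-r_k$ if $x<y$ and the two points first differ at coordinate $k$, and $K(x,y)=\lambda$ if $x\ge y$. By (5.1), $\det K_X$ is $\lambda$ times one factor $r_k$ for each pair of consecutive points of a non-empty $X$.

For a set $S$ of level-$k$ cells, put $m_k(S)=2^{-k|S|}\det K_X$, where $X$ has one point in each cell of $S$. This involves only $\lambda,r_1,\dots,r_k$.

*Induction.* Fix $\varepsilon>0$ and a level-$l$ law that charges the empty set. Take $r_1=\dots=r_l=1$ and $\lambda$ large. The correction step with $\mathcal D=\{\varnothing\}$ gives a law $Q_l$ within distance $\varepsilon$ that has moments $m_l$.

Suppose that $Q_k$ has moments $m_k$ and charges every $1_S$ at level $k$. Let $\mathcal D$ consist of the sets of level-$(k+1)$ cells with distinct parents. For $S\in\mathcal D$, the law $Q_k$ charges $1_S$ and has the moment $m_{k+1}(S)$. For other $S$, $m_{k+1}(S)$ tends to infinity with $r_{k+1}$. Taking $r_{k+1}$ large, the correction step gives $Q_{k+1}$ with moments $m_{k+1}$ and
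$$\sum_{S\in\mathcal D}|Q_{k+1}-Q_k|(N^S)\le\varepsilon2^{-k}.$$

Every monomial $N^S$ of level at most $k$ is a sum of distinct monomials indexed by $\mathcal D$. So $Q_k$ converges in total variation to a law within $3\varepsilon$ of the initial one, and the limit has all the moments $m_k$. Products of distinct cells generate the Borel sets off the diagonals, so its correlation function is $\det K_X$.

For the last assertion, extended L-ensembles form a closed class by Corollary 3.2, so it suffices to find one likelihood outside that class. For large $n=2^k$, the set $\mathcal Z_n$ is a polynomial image of a space of real dimension at most $4n^2+2<2^n$. It therefore misses some positive vector $f$. A likelihood proportional to $f(S)$ on configurations with one point in each cell of $S$, and zero on all other configurations, violates (3.1). ∎

## 6. To conclude

The saddle-point likelihood found in [17] characterises determinantal processes on general spaces, without symmetry and without assuming that the kernels define operators. For infinite processes it does so through the conditional laws.

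Two questions remain. Proposition 5.2 gives no control on second moments, and we do not know whether tameness in Theorem 2.3 can be weakened to local finiteness of all moments. Also, Theorem 3.1 is an existence result, and it would be useful to have a formula for the kernels of the Gibbs states in Section 4.

## Appendix A. Equivalence for measurable kernels

*Proof of Theorem 2.2.* A DPP has a finite correlation function by definition. Conversely, if $\rho=T_1j$ is finite, it is a saddle-point function by Proposition 3.3. Since $\rho(\varnothing)=1$, Theorem 3.1 gives $\rho(X)=\det K_X$. ∎

*Proof of Theorem 2.3.* For any measurable set $\mathcal N$ of finite configurations, $\mathbf P(\mathcal X\in\mathcal N)\le\int_{\mathcal N}\rho\,dX$. Hence $\mathcal X$ has a likelihood $j$.

Suppose first that $\mathbf Ee^{\varepsilon|\mathcal X|}<\infty$. Choose $\delta=1/r$, with $r$ an integer, such that $1+\delta<e^\varepsilon$. By (1.1), $T_sj$ is finite for $0\le s\le1+\delta$. If $\delta\le s\le1$ and $T_sj$ is a saddle-point function, then so is
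$$T_{s-\delta}j=T_{-\delta}T_sj,$$
by Proposition 3.3, because $T_\delta T_sj=T_{s+\delta}j$ is finite. Starting from $T_1j=\det K$, we reach $T_0j=j$ in $r$ steps.

In general, tameness and Hölder's inequality give sets $C_k\uparrow\Omega$ whose counts have an exponential moment. Each $\mathcal X\cap C_k$ is a DPP, with kernel $1_{C_k}K1_{C_k}$, and hence an extended L-ensemble. Since $\mathcal X$ is finite, $\mathbf P(\mathcal X\not\subseteq C_k)\to0$, and Corollary 3.2 applies. ∎

*Proof of Theorem 2.6.* (a) The correlation measures of $\mathcal X$ are $\sigma$-finite and are the averages of those of its tail components. So almost every component has $\sigma$-finite correlation measures. By Lemma 1.7, it is also a local extended L-ensemble with a likelihood in every window. Its correlation function therefore exists and is finite, and we may assume that the tail is trivial.

Fix a window $B$. By Corollary 3.4, the likelihoods $j_B^k$ are almost surely saddle-point functions. By Lemma 1.7(b) and Corollary 3.2, so is $j_B$. Theorem 2.2 then shows that $\rho$ satisfies (3.1) on $B$. Every tuple lies in a window, so (3.1) holds on $\Omega$, and Theorem 3.1 gives one kernel on the whole space.

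(b) Suppose first that $\mathcal X$ is a DPP. Fix $k$, and let $J$ be a jointly measurable likelihood of $\mathcal X\cap\Omega_k$ given $\mathcal F_k$. For $l\ge k$, Theorem 2.3 shows that $\mathcal X\cap\Omega_l$ has a saddle-point likelihood $j_l$.

Put $Y_l=\mathcal X\cap(\Omega_l\setminus\Omega_k)$. The likelihood of $\mathcal X\cap\Omega_k$ given $Y_l$ is proportional to $j_l(\,\cdot\,,Y_l)$, so it almost surely satisfies (3.1), by Lemma 1.1(c). It also equals $\mathbf E[J\mid Y_l]$. By martingale convergence and Fubini's theorem, it almost surely converges to $J$ almost everywhere as $l\to\infty$. Hence $J$ satisfies (3.1).

If instead the tail components are DPPs, apply this argument to each of them. Almost all are tame and have the same conditional laws as $\mathcal X$. The event that $J$ satisfies (3.1) is measurable, so we may integrate over the components. ∎

## Appendix B. The Hermitian case

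We begin with finite processes, following the route sketched in [17, Section 6].

**Lemma B.1.** *A finite point process is a Hermitian DPP if and only if it is a Hermitian extended L-ensemble.*

*Proof.* Let $L=\sum_r\phi_r\phi_r^*$ be a Gram kernel, and put $\Phi_{X,Y}=(\phi_r(x))_{x\in X,r\in Y}$. As in [17, Theorem 3.1], extracting the coefficient of $t^p$ in $\det(L_X+tV_XV_X^*)$ gives
$$(-1)^p\det\begin{pmatrix}L_X&V_X\\V_X^*&0\end{pmatrix}=\sum_{|Y|=|X|-p}\big|\det(V_X,\Phi_{X,Y})\big|^2 .\tag{B.1}$$

Suppose that a multiple $j$ of this function is a likelihood. By Fubini's theorem, we can choose $a\in\Omega^p$ with $\det V_a\ne0$ such that $j$ is integrable in $x$, both when $x$ replaces one $a_i$ and when $x$ is added to $a$.

Let $\ell_1,\dots,\ell_p$ be the basis of the span of the components of $V$ with $\ell_i(a_l)=\delta_{il}$. The first integrability property says that $\ell_i\in L^2$. The second says that
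$$\sum_r\Big\|\phi_r-\sum_i\phi_r(a_i)\ell_i\Big\|_2^2<\infty .$$

Adding a combination of the components of $V$ to $\phi_r$ does not change (B.1). We may therefore assume that $\sum_r\|\phi_r\|_2^2<\infty$ and that each $\phi_r$ is orthogonal to these components. They are linearly independent in $L^2$ because $j\neq0$, so we may take them orthonormal.

A unitary change of coordinates in $\ell^2$ now makes the non-zero $\phi_r$ equal to $\sqrt{\lambda_r}\,u_r$, with orthonormal $u_r$. Then (B.1) is proportional to the mixture in Lemma 1.8, with eigenvalue $1$ on the components of $V$ and eigenvalue $\lambda_r/(1+\lambda_r)$ on $u_r$.

Conversely, a finite Hermitian DPP has a trace class kernel. The eigenvalue $1$ then has finite multiplicity, and the numbers $\lambda_r=\kappa_r/(1-\kappa_r)$ attached to the other eigenvalues are summable. The same computation can be read backwards. ∎

*Proof of Theorem 2.5.* The "only if" part follows from Lemmas 1.9 and B.1. For the converse, let $\mathcal X$ be a Hermitian local extended L-ensemble with trivial tail.

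*Step 1: a Hermitian kernel.* Fix a window $B$. By Lemmas B.1 and 1.7(b), $j_B$ is the $L^1$ limit of the likelihoods $j^k$ of some Hermitian DPPs on $B$. Their sizes are tight. By Lemma 1.8 they are sums of independent Bernoulli variables, so their variances are at most their means. Chebyshev's inequality then bounds the means by a constant $m$.

It follows that $\int2^{|X|}j^k\,dX\le e^m$, and by Fatou's lemma the same holds for $j_B$. In particular, $\mathcal X$ is tame. These bounds also give, for the corresponding correlation functions on $B$,
$$\int_{|X|=n}|\rho^k-\rho|\,dX\le\int\tbinom{|X|}n\,|j^k-j_B|\,dX\longrightarrow0 .$$

Along a subsequence, $\rho^k\to\rho$ almost everywhere. Positive semi-definite matrices with bounded diagonals have convergent subsequences. So, for almost every tuple, $(\rho(x_S))_S$ lists the principal minors of a Hermitian matrix. As $B$ is arbitrary, Theorem 3.1 gives a measurable Hermitian kernel $K$ for $\mathcal X$ on $\Omega$. Almost every $K_X$ is positive semi-definite, because its principal minors are non-negative.

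*Step 2: the diagonal.* We split $K$ into a Gram kernel and a diagonal part, in the spirit of Dovbysh and Sudakov [8]. On a window $B$, the function $K(x,x)$ is integrable and $|K(x,y)|^2\le K(x,x)K(y,y)$. Hence $K_B$ is a Hilbert–Schmidt operator.

Let $h$ be bounded and supported in $B$, and let $y_1,\dots,y_N$ be independent with law $\mu$. Evaluate the quadratic form of $K_{(x,y_1,\dots,y_N)}$ at $(1,-h(y_1)/N,\dots,-h(y_N)/N)$, take expectations, and let $N\to\infty$. For almost every $x\in B$, and simultaneously for all such $h$, this gives
$$K(x,x)\ge2\operatorname{Re}(Kh)(x)-\langle h,Kh\rangle .$$
The inequality extends to $h\in L^2(B)$ by continuity, and scaling $h$ shows that $K_B\succeq0$.

Let $\kappa_r>0$ and $u_r$ be the eigenvalues and orthonormal eigenfunctions of $K_B$. Taking $h=\sum_{r\le R}\overline{u_r(x)}\,u_r$ and letting $R\to\infty$ gives
$$z(x):=K(x,x)-\sum_r\kappa_r|u_r(x)|^2\ge0 .$$
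Thus $K_B$ is trace class. The function $z$ vanishes at the atoms of $\mu$. It does not depend on $B$, because $\int_Az\,d\mu=\int_AK(x,x)\,d\mu-\operatorname{Tr}K_A$ for $A\subseteq B$. Writing $K^0$ for the Gram kernel $\sum_r\kappa_ru_ru_r^*$, we have on $B$
$$\rho(X)=\sum_{Y\subseteq X}\det K^0_Y\prod_{x\in X\setminus Y}z(x).\tag{B.2}$$

Consequently, for $0<s\le1$,
$$0<\mathbf E s^{|\mathcal X\cap B|}=e^{(s-1)\int_Bz\,d\mu}\prod_r\big(1+(s-1)\kappa_r\big),$$
which forces every $\kappa_r\le1$. So $K$ defines a locally trace class operator between $0$ and $\mathbf I$. By (B.2) and tameness, $\mathcal X$ has the law of the union of the corresponding Hermitian DPP and an independent Poisson process of intensity $z$.

*Step 3: there is no Poisson part.* Suppose that $z\ge\varepsilon>0$ on a set $A\subseteq\Omega_k$ of positive measure. This set contains no atoms. The Poisson points in $\Omega_k$ are independent of $\mathcal F_k$, so the two-point function of the conditional law is at least $\varepsilon^2$ almost everywhere on $A\times A$.

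By Lemma B.1, that conditional law has a Gram correlation kernel, given by some $\phi:\Omega_k\to\ell^2$. Its two-point function is a Gram determinant, which is at most $\|\phi(x)\|^2\|\phi(x)-\phi(y)\|^2$. Since $\ell^2$ is separable, $A$ has a subset of positive measure on which this bound is below $\varepsilon^2$ for all pairs. This is a contradiction. Hence $z=0$, and $\mathcal X$ is a Hermitian DPP. ∎

## References

Statement numbers refer to the arXiv versions where these are given.

1. R. P. Boas. The Stieltjes moment problem for functions of bounded variation. *Bull. Amer. Math. Soc.* 45 (1939).
2. A. Borodin. Loop-free Markov chains as determinantal point processes. *Ann. Inst. H. Poincaré Probab. Statist.* 44 (2008).
3. A. Borodin and E. Rains. Eynard–Mehta theorem, Schur process, and their Pfaffian analogs. *J. Stat. Phys.* 121 (2005).
4. A. Borodin and A. Soshnikov. Janossy densities I. Determinantal ensembles. *J. Stat. Phys.* 113 (2003).
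5. A. I. Bufetov. Conditional measures of determinantal point processes. arXiv:1605.01400.
6. A. I. Bufetov, Y. Qiu and A. Shamov. Kernels of conditional determinantal measures and the proof of the Lyons–Peres conjecture. arXiv:1612.06751.
7. P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. *Rend. Mat. Appl.* 28 (2008).
8. L. N. Dovbysh and V. N. Sudakov. Gram–de Finetti matrices. *Zap. Nauchn. Sem. LOMI* 119 (1982).
9. H.-O. Georgii and H. J. Yoo. Conditional intensity and Gibbsianness of determinantal point processes. *J. Stat. Phys.* 118 (2005).
10. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surv.* 3 (2006).
11. O. Kallenberg. *Probabilistic Symmetries and Invariance Principles.* Springer, 2005.
12. S. Lin and B. Sturmfels. Polynomial relations among principal minors of a 4×4-matrix. *J. Algebra* 322 (2009). arXiv:0812.0601.
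13. O. Macchi. The coincidence approach to stochastic point processes. *Adv. Appl. Probab.* 7 (1975).
14. A. Poinas. On determinantal point processes with nonsymmetric kernels. arXiv:2406.03360.
15. T. Shirai and Y. Takahashi. Random point fields associated with certain Fredholm determinants II. *Ann. Probab.* 31 (2003).
16. A. Soshnikov. Determinantal random point fields. *Russian Math. Surveys* 55 (2000).
17. N. Tremblay, S. Barthelmé, K. Usevich and P.-O. Amblard. Extended L-ensembles: a new representation for determinantal point processes. *Ann. Appl. Probab.* 33 (2023). arXiv:2107.06345.
18. H. J. Yoo. A variational principle in the dual pair of reproducing kernel Hilbert spaces and an application. arXiv:math/0506189.
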